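# Tight Time–Approximation Trade-offs for Information Selection with Misclassification Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhargav, Ghasemi and Sundaram (2024) introduced four problems of choosing information sources to distinguish $m$ hypotheses under misclassification penalties, and gave greedy guarantees for each. We determine how much computation is needed to improve on these guarantees. Meeting prescribed penalty bounds at $r\le\sqrt{\log m}$ times the optimal cost takes time $2^{\Theta(m\log m/r^2)}$. Under a budget, obtaining a fraction $\alpha\gg1/m$ of the best reduction in maximum penalty takes time $2^{\Theta(m+\alpha m\log m)}$. Obtaining a fraction $1-\varepsilon$ of the best reduction in total penalty takes time $2^{\Theta(m\log(1/\varepsilon))}$. Polynomial factors in the input length are omitted. The algorithms are deterministic, and the lower bounds assume the randomized Exponential Time Hypothesis. In particular, the best ratios attainable in time $2^{O(m)}$ are $\Theta(\sqrt{\log m})$, $\Theta(1/\log m)$ and any constant below one, respectively.

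## 1. Introduction

A monitoring system may have only a few dozen situations to tell apart, but a very large catalogue of sensors, placements and features to choose from. Some confusions are costly, such as taking a fire for steam, while others hardly matter. Bhargav et al. (2024) model this with a penalty matrix. They score a set of sources by the penalties of the confusions it leaves possible, and they select the set greedily.

For the maximum penalty, their guarantee is a fraction $1-e^{-\gamma}$ of the best achievable improvement, where $\gamma\le 1/(m-1)$ for $m$ hypotheses. When $m$ is moderate, a designer may be willing to spend time exponential in $m$ to do better, provided that the dependence on the catalogue stays polynomial. We determine what such time can buy.

### 1.1 Related Work

Ye et al. (2021) proved that selecting data sources for Bayesian learning is NP-hard. The penalty formulation is due to Bhargav et al. (2024), who build on Das and Kempe (2018). A robust version appears in Bhargav et al. (2025). Harshaw et al. (2019) showed that $1-e^{-\gamma}$ is optimal for general weakly submodular functions given by an oracle. That result does not apply to explicitly given sources.

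The case in which all pairs must be distinguished is the Test Cover problem. Berman et al. (2005) approximate it by a greedy rule with an entropy-like potential. Chakraborty et al. (2025) solve it exactly in time $2^{O(m\log m)}$ by dynamic programming. Our algorithms use both ideas.

Trade-offs between time and ratio have been studied for other problems (e.g., Bonnet et al., 2018). The closest work is Cygan et al. (2009), who follow a greedy phase by an exact phase. They approximate set cover on $N$ elements within $1+\ln t$ in time $2^{O(N/t)}$. Applied to the $\binom m2$ pairs of hypotheses, this still gives a logarithmic ratio in time $2^{O(m)}$.

Our lower bounds pass through sparse solutions of linear systems, whose inapproximability was studied by Arora et al. (1997), Bhattacharyya et al. (2021) and Gupta et al. (2026). We need a gap that grows while the sparsity stays fixed, and we include a full proof of this. Its recursive hashing is in the style of Siegel (2004) and Christiani et al. (2015). Sharing a secret label among features was used to prove hardness of learning by Hirahara (2022).

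### 1.2 Contributions

We prove that the optimal running time is $2^{\Theta(T)}$, with $T$ as follows.

| Problem | Target | Exponent $T$ | Best ratio in time $2^{O(m)}$ |
|---|---|---|---|
| Minimum cost, either metric | $r$ times the optimal cost | $m\log m/r^2$ | $\Theta(\sqrt{\log m})$ |
| Budget, maximum penalty | $\alpha$ times the optimal gain | $m+\alpha m\log m$ | $\Theta(1/\log m)$ |
| Budget, total penalty | $1-\varepsilon$ times the optimal gain | $m\log(1/\varepsilon)$ | any constant below 1 |

Two consequences concern Bhargav et al. (2024) directly. First, improving their ratio $1-e^{-\gamma}$ by any unbounded factor takes exponential time, even when $\gamma$ is as large as possible. Second, they ask what optimizing the total penalty guarantees for the maximum penalty. We bound what near-optimal total-penalty solutions can guarantee, even if the surrogate penalties may be redesigned.

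## 2. Minimum-Cost Information Set Selection Problem

Let $\Theta=\{1,\dots,m\}$ be the hypotheses and $\mathcal D=\{1,\dots,n\}$ the sources. Source $i$ has cost $c_i$, and $c(I)=\sum_{i\in I}c_i$. For $I\subseteq\mathcal D$, let $F_p(I)$ be the set of hypotheses that have the same likelihood function as $p$ under every source in $I$. These sets partition $\Theta$, and we call them the *cells* of $I$. They satisfy
$$F_p(\emptyset)=\Theta,\qquad F_p(I\cup J)=F_p(I)\cap F_p(J).$$

The input describes each source by its partition. Every partition arises from a source with binary observations and positive likelihoods: give the $j$th cell the Bernoulli law with mean $j/(m+1)$.

The penalty for predicting $q$ when $p$ is true is $\xi_{pq}\ge0$. The matrix $[\xi_{pq}]$ has zero diagonal and unit row sums. All data are rational, $L$ is the input length, and $\log$ has base two.

**Problem 1 (MCIS).** Given positive costs and bounds $R_p$ for which $\mathcal D$ is feasible, minimize $c(I)$ subject to $\max_{q\in F_p(I)}\xi_{pq}\le R_p$ for all $p$.

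The lower bounds use the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

**Assumption 1 (ETH).** *There is $\eta_0>0$ such that no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\eta_0\nu})$.*

Target ratios may depend on $m$. A target is *regular* if it is rational, computable in time polynomial in $m$, and its exponent satisfies $T(2m)\le4T(m)$ for large $m$. Range restrictions on targets are required only for large $m$. A randomized algorithm *attains* a target if it meets it with probability at least $2/3$ on every instance. All proofs are in Appendix A.

### 2.1 Entropy and an Exponential-Time Algorithm

Define
$$\Phi(I)=\sum_p\log|F_p(I)|,\qquad \Phi_0=m\lceil\log m\rceil .$$
Then $\Phi(I)/m$ is the entropy of a uniformly random hypothesis given its cell, and $0\le\Phi(I)\le\Phi_0$. The next lemma reproduces the effect of any information set, piece by piece, from a short list.

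**Lemma 1.** *Given $J\subseteq\mathcal D$ and an integer $h\ge1$, one can compute in time $2^{h+O(m)}L^{O(1)}$ a list $\mathcal L$ of information sets with the following property. Suppose that $I^*\subseteq\mathcal D$ and an integer $t\ge1$ satisfy $\Phi(J)-\Phi(J\cup I^*)\le th$. Then $\Theta$ has a partition into at most $t$ parts such that, for each part $W$, some $I\in\mathcal L$ satisfies*
$$c(I)\le c(I^*)\quad\text{and}\quad F_p(J\cup I)=F_p(J\cup I^*)\ \text{ for all }p\in W .$$

Algorithm 1 uses its extra cost in two ways. A greedy phase bounds the entropy drop that the optimum can still cause by $\Phi_0/t$. Splitting the hypotheses then divides this bound by $t$ again. The two costs add, while the two savings multiply.

**Algorithm 1** (MCIS, with an integer parameter $t\ge1$)

1. If $\emptyset$ is feasible, return it. Otherwise perform Steps 2–4 for each $B\in\{jc_i: i\in\mathcal D,\ 1\le j\le m\}$.
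2. Set $J=\emptyset$. While some $i$ has $\Phi(J)-\Phi(J\cup\{i\})\ge\lceil c_i\Phi_0/(tB)\rceil$, add $i$ to $J$.
3. Compute $\mathcal L$ for $J$ and $h=\lceil\Phi_0/t^2\rceil+m$.
4. Say that $I\in\mathcal L$ *covers* $p$ if $J\cup I$ meets the bound for $p$. Find a cheapest subfamily covering $\Theta$, if one exists, and record its union with $J$.
5. Return the cheapest recorded set.

**Theorem 2.** *For $1\le r\le\sqrt{\log m}$, MCIS has a deterministic $r$-approximation with running time $2^{O(m\log m/r^2)}L^{O(1)}$.*

### 2.2 A Matching Lower Bound

Given $a_1,\dots,a_n,y\in\mathbb F_2^d$ with $y\ne0$, call $I$ *spanning* if $y\in\operatorname{span}\{a_i:i\in I\}$.

**Lemma 3.** *For every $\eta>0$ there are an integer $k$ and a randomized algorithm that maps a 3-CNF formula on $\nu$ variables to such vectors, in time less than $2^{\eta\nu}$ for large $\nu$, with the following properties.*

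*(a) If the formula is satisfiable, some set of at most $k$ indices is spanning.*

*(b) Otherwise, with probability $1-o(1)$, no set of at most $\nu$ indices is spanning.*

We turn the vectors into sources by the following *sharing construction*. Let $m$ be a power of two, and divide $\Theta$ into $2^b$ equal *classes* by a map $\chi:\Theta\to\mathbb F_2^b$. Independently for each $p$, draw $U_p\in\mathbb F_2^{b\times d}$ uniformly subject to $U_py=\chi(p)$. Source $i$ has unit cost and groups the hypotheses by the value of $U_pa_i$.

Every cell of a spanning set lies inside one class. For a general set $I$, let $\operatorname{acc}(I)$ be the sum, over its cells, of the largest number of members of the cell that share a class.

**Lemma 4.** *Let $s\ge1$ be an integer, let $S=2^{bs}$, and suppose that*
$$3\cdot2^{-b/2}\le\beta\le1,\qquad S\le\beta m/8,\qquad s\log(n+1)\le\beta mb/8. \tag{1}$$
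*Every set of at most $s$ sources has at most $S$ cells. With probability at least $0.99$, every such set that is not spanning has $\operatorname{acc}(I)<\beta m$.*

Call the penalties *evenly spaced* if each row ranks the other hypotheses and gives the $j$th one the penalty $2(m-j)/(m(m-1))$. The parameter $\gamma$ of Bhargav et al. (2024) is the smallest difference between two entries of a row divided by the largest. Evenly spaced penalties have $\gamma=1/(m-1)$, the largest possible value.

**Theorem 5.** *Under Assumption 1, for every $C\ge1$ there is $\delta>0$ such that the following holds. For every regular $r$ with $1\le r\le\sqrt{\log m}$, no algorithm attains ratio $r$ for MCIS in time $O(2^{\delta m\log m/r^2}L^C)$. This holds even with unit costs and evenly spaced penalties.*

## 3. Minimum-Penalty Information Set Selection

Under a budget, we measure an information set by its *gain*
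$$G(I)=\sum_p\Big(\max_{q\in\Theta}\xi_{pq}-\max_{q\in F_p(I)}\xi_{pq}\Big).$$

**Problem 2 (MPIS).** Given nonnegative costs and a budget $K$, maximize $G(I)$ subject to $c(I)\le K$.

In the notation of Bhargav et al. (2024), $G(I)=\Lambda(I)-\Lambda(\emptyset)$. Their greedy guarantee is exactly $G(I)\ge(1-e^{-\gamma})G(I^*)$.

For $p\in Z\subseteq\Theta$, let $\lambda_p(Z)$ be the number of hypotheses that row $p$ ranks before the first member of $Z\setminus\{p\}$. Set $\lambda_p(\{p\})=m-1$. With evenly spaced penalties,
$$G(I)=\frac{2}{m(m-1)}\sum_p\lambda_p(F_p(I)). \tag{2}$$
Random rankings let us control this sum for all possible cells at once.

**Lemma 6.** *Fix an integer $g\ge1$ and sets $A_p\subseteq\Theta\setminus\{p\}$. Independently, let each row $p$ rank $A_p$ first, in uniformly random order. With probability at least $1-5^{-m}$, every $Z\subseteq\Theta$ satisfies*
$$\sum_{p\in Z:\ |Z\cap A_p|\ge g}\lambda_p(Z)\le 6m^2/g .$$

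**Theorem 7.** *Let $T=m+\alpha m\log m$.*

*(a) For $0<\alpha\le1$, MPIS has a deterministic $\alpha$-approximation with running time $2^{O(T)}L^{O(1)}$.*

*(b) Under Assumption 1, for every $C\ge1$ there is $\delta>0$ such that the following holds. For every regular $\alpha$ with $1/(\delta m)\le\alpha\le1$, no algorithm attains ratio $\alpha$ in time $O(2^{\delta T}L^C)$. This holds even with unit costs and evenly spaced penalties.*

Thus all ratios from a large constant times $1/m$ up to $1/\log m$ have the same price, $2^{\Theta(m)}$. Beyond that point the exponent grows linearly with the ratio.

## 4. Total Penalty Metric for Information Set Selection

The alternate metric of Bhargav et al. (2024) is $\rho_p(I)=\sum_{q\in F_p(I)}\xi_{pq}$.

**Problem 3 (M-MCIS).** Solve Problem 1 with the constraints $\rho_p(I)\le R_p$.

**Problem 4 (M-MPIS).** Solve Problem 2 with the gain $G'(I)=\sum_p(1-\rho_p(I))$.

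This metric makes the gain submodular. It leaves the minimum-cost trade-off unchanged, but makes the budgeted problem much easier.

**Theorem 8.** *(a) The time bounds of Theorems 2 and 5 also hold for M-MCIS.*

*(b) For $0<\varepsilon\le1/2$, M-MPIS has a deterministic $(1-\varepsilon)$-approximation with running time $2^{O(m\log(1/\varepsilon))}L^{O(1)}$.*

*(c) Under Assumption 1, for every $C\ge1$ there is $\delta>0$ such that the following holds. For every regular $\varepsilon$ with $1/m\le\varepsilon\le\delta$, no algorithm attains ratio $1-\varepsilon$ for M-MPIS in time $O(2^{\delta m\log(1/\varepsilon)}L^C)$.*

**Corollary 9.** *Under Assumption 1:*

*(a) In time $2^{O(m)}L^{O(1)}$, the best ratio is $\Theta(\sqrt{\log m})$ for MCIS and M-MCIS, and $\Theta(1/\log m)$ for MPIS. For M-MPIS, every constant below one is attainable, but $1-o(1)$ is not.*

*(b) In time $2^{o(m)}L^{O(1)}$, the best ratio for MPIS with unit costs and evenly spaced penalties is $\Theta(\gamma)$.*

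*(c) Fix $\varepsilon>0$. Suppose that an algorithm for MPIS runs in time $2^{O(m)}L^{O(1)}$ and may request $(1-\varepsilon)$-approximate solutions to arbitrary M-MPIS instances with $O(m)$ hypotheses. It cannot guarantee a ratio of $\omega(1/\log m)$.*

## 5. Conclusion

We determined the time needed to approximate each of the four selection problems, up to constant factors in the exponent. Under a budget, the two penalty metrics separate: single-exponential time nearly optimizes the total penalty, but loses a logarithmic factor for the maximum penalty.

Our hard instances have exponentially many sources in terms of $m$. We have not determined the trade-offs for catalogues of polynomial size, or for cost ratios between $\sqrt{\log m}$ and $\log m$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Fix a nonempty $W\subseteq\Theta$. The *state* of $I$ is the collection $\{F_p(J\cup I):p\in W\}$. The state of $I\cup\{i\}$ is determined by the state of $I$ and by $i$. Call a state *admissible* if

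1. at most two of its cells are not contained in $W$, and
2. $\displaystyle\prod_{p\in W}\frac{|F_p(J)|}{|F_p(J\cup I)|}\le m2^h$.

**Counting admissible states.** There are at most $3^m$ choices for the cells not contained in $W$. The remaining cells partition a known set $W'\subseteq W$. There are at most $2^m$ choices for their least elements, and at most $2^m$ choices for the corresponding sequence of sizes.

Fix data of this kind that come from some admissible state, and name the remaining cells by their least elements. Let each $p\in W'$ independently pick a name lying in $F_p(J)$. It picks the name of a cell of size $z$ with probability $z/|F_p(J)|$, and picks nothing with the leftover probability.

Distinct states with these data are distinct outcomes of this experiment. Every factor in condition 2 is at least one, so each admissible state has probability at least $1/(m2^h)$. Hence there are at most $12^m m2^h$ admissible states.

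**The list.** For each $W$ whose initial state ($I=\emptyset$) is admissible, run Dijkstra's algorithm through the admissible states. Adding source $i$ is an arc of length $c_i$. For each state reached, put the set of sources on a shortest path into $\mathcal L$. The total time is $2^{h+O(m)}L^{O(1)}$.

**The partition.** Write $I^*=\{i_1,\dots,i_z\}$. Sort $\Theta$ lexicographically: first by the cell of $J$, then by the cell of $i_1$, then by that of $i_2$, and so on. For every $j\ge0$, each cell of $J\cup\{i_1,\dots,i_j\}$ is an interval in this order.

Give $p$ the weight $\log(|F_p(J)|/|F_p(J\cup I^*)|)$. The weights lie in $[0,\log m]$ and sum to at most $th$. Scan the order and close an interval as soon as its weight reaches $h$, letting the $t$th interval take everything left. This gives at most $t$ intervals, each of weight at most $h+\log m$.

Let $W$ be one of them. An interval that meets $W$ without being contained in it contains an endpoint of $W$. So condition 1 holds for every prefix of $I^*$. Condition 2 holds for $I^*$ by the weight bound, and for its prefixes because their cells are larger. The search therefore reaches the state of $I^*$ at cost at most $c(I^*)$. ∎

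### A.2 Proof of Theorem 2

If $r<3$, Lemma 1 with $J=\emptyset$, $h=\Phi_0$ and $t=1$ lists an optimal solution. Otherwise run Algorithm 1 with $t=\lfloor r/3\rfloor$. Its comparisons can be made exactly, since $2^{\Phi}$ is an integer with $O(m\log m)$ bits.

Let $I^*\neq\emptyset$ be optimal. Costs are positive, so each source of $I^*$ strictly refines the partition given by its predecessors. Hence $|I^*|<m$. Some tested multiple $B$ of the largest cost in $I^*$ therefore satisfies $c(I^*)\le B\le2c(I^*)$. Consider this $B$.

Each source added in Step 2 lowers $\Phi$ by at least $c_i\Phi_0/(tB)$. It follows that $c(J)\le tB$.

For a uniformly random hypothesis $P$, the quantity $\Phi(J)-\Phi(J\cup I)$ is $m$ times the conditional entropy of $F_P(I)$ given $F_P(J)$. Subadditivity of conditional entropy and the stopping rule give
$$\Phi(J)-\Phi(J\cup I^*)\le\sum_{i\in I^*}\Big(\frac{c_i\Phi_0}{tB}+1\Big)\le\frac{\Phi_0}{t}+m\le th .$$

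By Lemma 1, Step 4 has a cover of cost at most $t\,c(I^*)$. A bound that is met stays met when sources are added, so every recorded set is feasible. The set recorded for this $B$ costs at most $3t\,c(I^*)\le r\,c(I^*)$.

Step 4 takes time $2^m|\mathcal L|L^{O(1)}$ by dynamic programming over subsets of $\Theta$. Finally, $h+m=O(m\log m/r^2)$ for $r\le\sqrt{\log m}$. ∎

### A.3 Proof of Lemma 3

For $\mu\in\mathbb F_2^X$, let $|\mu|$ be its Hamming weight. For $f:X\to\Omega$, define $f_*\mu\in\mathbb F_2^\Omega$ by $f_*\mu(\omega)=\sum_{f(x)=\omega}\mu(x)$. Then $|f_*\mu|\le|\mu|$. Write $e_x$ for a unit vector.

Fix $j\ge2$ and put $\ell=2^j$. After adding dummy variables, split the variables into $\ell$ blocks of size $\lceil\nu/\ell\rceil$. Identify the assignments to a block with $[Q]$, where $Q=2^{\lceil\nu/\ell\rceil}$. Place the blocks at the leaves of a complete binary tree, and let $X_v$ be the set of assignments to the blocks below node $v$. The children of $v$ are denoted $v'$ and $v''$. Implied constants in Steps 1–3 depend only on $j$.

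**Step 1: hash functions.** Choose independent uniformly random maps $g_1,\dots,g_8:[Q]^2\to[Q]$. Let $\mu$ be a vector on $[Q]^2$ of weight $z$, where $1\le z\le Q^{1/4}$.

If $(g_i)_*\mu=0$, then at least $z/2$ points of the support repeat an earlier value of $g_i$. This has probability at most $2^z(z/Q)^{z/2}$. So the probability that all eight maps send some such $\mu$ to zero is at most
$$\sum_{1\le z\le Q^{1/4}}Q^{2z}\big(2^z(z/Q)^{z/2}\big)^8\le\sum_{z\ge1}(256/Q)^z=o(1).$$
Call the maps *good* if this does not happen.

At a leaf, let $H_v$ consist of the identity map. At an inner node, let $H_v$ consist of the maps
$$(x',x'')\mapsto g_i(\psi'(x'),\psi''(x'')),\qquad i\le8,\ \psi'\in H_{v'},\ \psi''\in H_{v''}.$$
Then $|H_v|=O(1)$. If the maps are good, every $\mu\in\mathbb F_2^{X_v}$ satisfies
$$1\le|\mu|\le Q^{1/4}\ \Longrightarrow\ \psi_*\mu\ne0\ \text{ for some }\psi\in H_v. \tag{3}$$

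We prove (3) by induction, regarding $\mu$ as a matrix indexed by $X_{v'}\times X_{v''}$. Choose $\psi'$ that keeps some nonzero column nonzero, and apply $\psi'_*$ to all columns. Then choose $\psi''$ in the same way for the rows of the result. This gives a nonzero vector on $[Q]^2$ of weight at most $Q^{1/4}$, which some $g_i$ keeps nonzero.

**Step 2: sketches.** For each $\psi\in H_v$ and each set $\tau$ of three of the $\ell$ blocks, define the *view*
$$x\mapsto(\psi(x),x|_\tau),\qquad x\in X_v .$$
Here $x|_\tau$ is the restriction of $x$ to those blocks of $\tau$ that lie below $v$. There are $O(1)$ views, each with at most $Q^4$ values. Every view at an inner node is a function of one view at each child.

The *sketch* $\sigma_v(\mu)$ is the concatenation of $f_*\mu$ over all views $f$ at $v$. It is linear in $\mu$ and has length $O(Q^4)$. Also $|\sigma_v(e_x)|=O(1)$.

**Step 3: certifying a sketch.** For each node $v$ of height $i$, we build a homogeneous linear system with $O(Q^{4i+4})$ unknowns and equations, together with a linear *output* map. They have two properties.

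- **(P1)** For each $x\in X_v$, some solution of weight $O(1)$ has output $\sigma_v(e_x)$.
- **(P2)** Every solution of weight at most $\nu$ has output $\sigma_v(\mu)$ for some $\mu$ with $|\mu|\le\nu^{3\cdot2^i-2}$.

At a leaf, the unknown is $\mu$ itself, there are no equations, and the output is $\sigma_v(\mu)$.

At an inner node, introduce a matrix $Y$ of unknowns. Its rows are indexed by the coordinates of $\sigma_{v'}$, and its columns by those of $\sigma_{v''}$. For each column, add a separate copy of the system for $v'$, and require its output to equal that column. Do the same for each row with the system for $v''$. The resulting size is $O(Q^8+Q^4\cdot Q^{4i})=O(Q^{4i+4})$.

Suppose that
$$Y=\sum_{x',x''}\mu(x',x'')\,\sigma_{v'}(e_{x'})\,\sigma_{v''}(e_{x''})^{\mathsf T}. \tag{4}$$
Then the submatrix of $Y$ belonging to views $f',f''$ is $(f',f'')_*\mu$. For a view $f=\varphi(f',f'')$ at $v$, applying $\varphi_*$ to this submatrix gives $f_*\mu$. These linear operations define the output map. It returns $\sigma_v(\mu)$ whenever (4) holds.

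For (P1), take $Y=\sigma_{v'}(e_{x'})\sigma_{v''}(e_{x''})^{\mathsf T}$. It has $O(1)$ nonzero rows and columns. Use the inductive solutions for these, and the zero solution for all the others.

For (P2), note that $Y$ has at most $\nu$ nonzero columns, and that every copy carries a solution of weight at most $\nu$. By induction, all columns lie in
$$V'=\operatorname{span}\{\sigma_{v'}(e_{x'}):x'\in A'\}$$
for some $A'\subseteq X_{v'}$ with $|A'|\le\nu^{3\cdot2^{i-1}-1}$. Likewise, all rows lie in a space $V''$ defined by a set $A''$ with the same size bound.

Let $\Pi'$ and $\Pi''$ be linear projections onto $V'$ and $V''$. Then $Y=\Pi'Y(\Pi'')^{\mathsf T}$, so $Y\in V'\otimes V''$. Hence (4) holds for some $\mu$ supported on $A'\times A''$. This proves (P2).

**Step 4: the formula.** At the root, add two kinds of equations.

- Whenever an assignment $u$ to $\tau$ falsifies a clause whose variables all lie in $\tau$, require the output of each view $(\psi,\tau)$ to vanish at all values $(z,u)$.
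- For one fixed view, require its output coordinates to sum to one.

Let $a_1,\dots,a_n$ be the columns of the whole system, and let $y\ne0$ be its right-hand side. A spanning set of size at most $s$ exists exactly when the system has a solution of weight at most $s$.

By (P1), a satisfying assignment gives a solution of weight at most a constant $k=k(j)$. This proves (a).

Conversely, suppose that the maps are good and some solution has weight at most $\nu$. By (P2), its output is the sketch of some $\mu$ with $|\mu|\le\nu^{3\ell}\le Q^{1/4}$, for large $\nu$. The second kind of equation gives $\mu\ne0$.

Let $u$ be a falsifying assignment to $\tau$, and restrict $\mu$ to $\{x:x|_\tau=u\}$. By the first kind of equation, every $\psi_*$ sends this restriction to zero. By (3), the restriction is zero. Every clause lies within some $\tau$, so every point in the support of $\mu$ satisfies the formula. This proves (b).

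The running time is bounded by a fixed polynomial in $Q^{4j+4}$ and $\nu$, times a constant depending on $j$. Since $(4j+4)/2^j\to0$, it is below $2^{\eta\nu}$ for a suitable $j$ and all large $\nu$. ∎

### A.4 Proof of Lemma 4

Let $|I|\le s$. The *signature* $(U_pa_i)_{i\in I}$ takes at most $S$ values, which bounds the number of cells.

Suppose that $I$ is not spanning. Then $y$ is linearly independent of a basis of $\operatorname{span}\{a_i:i\in I\}$. Conditioning on $U_py$ therefore does not affect the signature. So the signatures of the hypotheses are independent and identically distributed.

The value $\operatorname{acc}(I)$ is the largest number of hypotheses classified correctly by a map from signatures to classes. There are at most $2^{bS}$ such maps. For a fixed map, the expected number classified correctly is $m2^{-b}$, because the classes have equal size. With $x=\lceil\beta m\rceil$, the probability that at least $x$ are correct is at most
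$$\frac{(m2^{-b})^x}{x!}\le\Big(\frac{e2^{-b}}{\beta}\Big)^x\le2^{-\beta mb/2}.$$

Take a union bound over the maps and over at most $(n+1)^s$ sets $I$. By (1), the failure probability is at most $2^{-\beta mb/4}\le2^{-2Sb}$. This is below $0.01$, since (1) forces $b\ge4$. ∎

### A.5 Proof of Theorem 5

For $k\ge1$, put $\delta_0=2^{-24k}$. We first construct an instance with the following property, and then show that the property implies the lower bound.

> **(R)** Suppose that $m$ is a sufficiently large power of two, that $\log(n+1)\le\delta_0T(m)$, and that some set of at most $k$ indices is spanning. Then, with probability at least $0.9$, every solution meeting the target is spanning and has at most $k\sqrt{\log m}$ sources.

**The instance.** Here $T=m\log m/r^2$. Use the sharing construction with
$$s=\lfloor rk\rfloor,\qquad b=\lfloor\log m/(4s)\rfloor,\qquad\beta=1/2 .$$
Since $s\le k\sqrt{\log m}$, we have $b\ge\max\{6,\log m/(8s)\}$ for large $m$. Also $S\le m^{1/4}$ and $\delta_0\le1/(128k^2)$. Hence (1) holds.

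Use evenly spaced penalties in which each row ranks the members of the other classes first. Let $R_p$ be the largest penalty in row $p$ within the class of $p$. A set is then feasible exactly when each of its cells lies inside a class.

The optimum is at most $k$. So an $r$-approximate solution has at most $s$ sources and has $\operatorname{acc}(I)=m$. Lemma 4 gives (R).

**From (R) to running time.** Choose $\eta$ with $(C+3)\eta<\eta_0$, take $k$ from Lemma 3, and set $\delta=\delta_0/4$. Suppose that an algorithm attains the target in time $O(2^{\delta T}L^C)$.

Given a formula on $\nu$ variables, apply Lemma 3. Then $n+1$ and $d$ are at most $2^{\eta\nu}$. Let $m$ be the least power of two with $\delta_0T(m)\ge\eta\nu$. Then $m\to\infty$ with $\nu$, and regularity gives $\delta T(m)\le\eta\nu$. Moreover, $m\le T(m)=O(\nu)$.

Build the instance, which has length at most $2^{\eta\nu}\nu^{O(1)}$. Run the algorithm, stopping it if it exceeds its time bound. Accept if it returns a spanning set of at most $\nu$ sources, as checked by Gaussian elimination. The total time is at most $2^{(C+2)\eta\nu}\nu^{O(1)}$.

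By (R), a satisfiable formula is accepted with probability at least $0.9\cdot\frac23=0.6$. By Lemma 3, an unsatisfiable formula is accepted with probability $o(1)$. Running the test twice and accepting if either run accepts contradicts Assumption 1. ∎

The second half of this proof uses only (R), regularity, the bound $T\ge m$, and the fact that the instance can be built in time $nd\,m^{O(1)}$ with $n$ sources. For the remaining lower bounds it therefore suffices to establish (R).

### A.6 Proof of Lemma 6

Fix $Z$. If $p\in Z$ and $|Z\cap A_p|\ge g$, then for every real $x\ge0$,
$$\Pr[\lambda_p(Z)\ge x]\le(1-g/m)^{\lceil x\rceil}\le e^{-gx/m}.$$
Thus $g\lambda_p(Z)/m$ is stochastically dominated by an exponential variable of mean one. In particular, $\mathbb E\,e^{g\lambda_p(Z)/(2m)}\le2$.

By independence and Markov's inequality, the sum in the lemma exceeds $6m^2/g$ with probability at most $2^me^{-3m}$. A union bound over $Z$ gives $(4/e^3)^m\le5^{-m}$. ∎

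### A.7 Proof of Theorem 7

**(a)** Apply Lemma 1 with $J=\emptyset$, $t=\lfloor1/\alpha\rfloor$ and $h=\lceil\Phi_0/t\rceil=O(T)$. Return the best listed set within the budget.

Every row contributes a nonnegative amount to the gain. Some part $W$ carries at least a fraction $1/t\ge\alpha$ of the optimal gain. The listed set for $W$ is within the budget and obtains the same gain on those rows.

**(b)** Take the budget $K=k$. By (2), we may measure gain by $\sum_p\lambda_p(F_p(I))$. We establish (R) in two cases.

*Case 1: $\alpha\ge1/\log m$.* Use the sharing construction with
$$s=k,\qquad b=\lfloor\log m/(4k)\rfloor,\qquad\beta=\alpha/8 .$$
Then $S\le m^{1/4}$, and the first two conditions in (1) hold for large $m$. The third follows from $T\le2\alpha m\log m$, $b\ge\log m/(8k)$ and $\delta_0\le1/(1024k^2)$.

Let $A_p$ be the set of hypotheses outside the class of $p$. Draw the rankings as in Lemma 6, with $g=\lceil\sqrt m\rceil$. A spanning set separates each $p$ from all of $A_p$, so the optimal gain is at least $m^2/2$.

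Assume the conclusions of Lemmas 4 and 6, and let $I$ be a non-spanning set within the budget. Every row $p$, with cell $Z$, is of at least one of three types.

1. $|Z\cap A_p|\ge g$. By Lemma 6, these rows contribute at most $6Sm^2/g\le6m^{7/4}$ in total.
2. The class of $p$ forms a strict majority of $Z$. There are at most $\operatorname{acc}(I)<\alpha m/8$ such rows.
3. Neither condition holds. Then $|Z|\le2|Z\cap A_p|<2g$, so there are at most $2gS\le4m^{3/4}$ such rows.

Each row contributes less than $m$. The gain of $I$ is therefore at most $\alpha m^2/8+10m^{7/4}$, which is below $\alpha m^2/2$ for large $m$. So $I$ misses the target.

*Case 2: $1/(\delta m)\le\alpha<1/\log m$.* Here $T\le2m$. Call $m/2$ of the hypotheses *centres*, and give them the vector $u_p=0\in\mathbb F_2^d$. Group the others into $m/4$ pairs of *twins*. Each pair shares an independent vector $u_p$, uniform subject to $\langle u_p,y\rangle=1$. Source $i$ has unit cost and groups the hypotheses by $\langle u_p,a_i\rangle$.

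Each twin ranks its partner first, and so never contributes any gain. Each centre ranks all the twins first, in independent random order. A spanning set separates every centre from every twin, so the optimal gain is at least $m^2/4$.

Fix a non-spanning $I$ with $|I|\le k$. Each pair lies in the cell of the centres independently, with probability at least $2^{-k}$. By the Chernoff bound, this cell contains at least $g=2^{-k}m/4$ twins, except with probability $\exp(-2^{-k}m/32)$.

There are at most $(n+1)^k\le2^{2k\delta_0m}$ such sets $I$, and $2k\delta_0\le2^{-k}/32$. So with probability $1-o(1)$, the bound on the number of twins holds for all of them. Lemma 6 then bounds each of their gains by $6m^2/g=24\cdot2^km$. This is below $\alpha m^2/4$, because $\alpha m\ge2^{24k}$. ∎

### A.8 Proof of Theorem 8

For the lower bounds, we use the sharing construction with the *class penalties*: $\xi_{pq}=1/(m-m2^{-b})$ if $\chi(p)\ne\chi(q)$, and $\xi_{pq}=0$ otherwise.

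**(a)** The proof of Theorem 2 uses only that the constraint for $p$ can be checked from $F_p(I)$ and is preserved when this cell shrinks. Both facts hold for $\rho_p$.

For the lower bound, take the sources of Section A.5, the class penalties, and $R_p=0$. The feasible sets are the same as in Section A.5.

**(b)** Give the edge $\{p,q\}$ the weight $\xi_{pq}+\xi_{qp}$. Then $G'(I)$ is the weight of the edges that join different cells. This equals half the sum of the cut weights of the cells.

We use the theorem of Batson et al. (2012). For a nonnegatively weighted graph on $m$ vertices, one can compute a reweighted subgraph with $O(m/\varepsilon^2)$ edges in which every cut has between $1$ and $1+\varepsilon$ times its original weight. The computation is deterministic and takes time polynomial in the input length and $1/\varepsilon$. It therefore suffices to optimize exactly on this subgraph. Let $E=O(m/\varepsilon^2)$, with $E\ge m$, bound its number of edges.

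Let the state of $I$ be the set of subgraph edges that lie inside cells. A state is determined by any of its spanning forests, because a subgraph edge belongs to the state exactly when the forest connects its ends. Hence the number of states is at most
$$\sum_{j\le m}\binom Ej\le(eE/m)^m=2^{O(m\log(1/\varepsilon))}.$$
The state of $I\cup\{i\}$ is determined by the state of $I$ and by $i$. Compute a cheapest set for each state by shortest paths, as in Section A.1. Among those within the budget, return the one that cuts the most subgraph weight. Its ratio is at least $1/(1+\varepsilon)\ge1-\varepsilon$.

**(c)** Use the class penalties with
$$K=s=k,\qquad b=\lfloor\log(1/\varepsilon)/(4k)\rfloor,\qquad\beta=1/2 .$$
Since $1/m\le\varepsilon\le2^{-24k}$, we have $b\ge\max\{6,\log(1/\varepsilon)/(8k)\}$ and $S\le\varepsilon^{-1/4}\le m^{1/4}$. Hence (1) holds for large $m$. A spanning set has gain $m$.

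Assume the conclusion of Lemma 4, and let $I$ be a non-spanning set within the budget. For a cell $Z$, let $z_Z$ be the number of its members outside its largest class. Then $\sum_Zz_Z=m-\operatorname{acc}(I)>m/2$.

Every member of $Z$ shares its cell with at least $z_Z$ hypotheses from other classes, each of penalty at least $1/m$. By the Cauchy–Schwarz inequality,
$$m-G'(I)\ge\frac1m\sum_Z|Z|\,z_Z\ge\frac1{mS}\Big(\sum_Zz_Z\Big)^2>\frac{m}{4S}\ge\varepsilon m .$$
So $I$ misses the target, and (R) holds. ∎

### A.9 Proof of Corollary 9

**(a)** The algorithms are given by Theorems 2, 7(a) and 8(a,b). For the converse, consider a running time $O(2^{Cm}L^C)$. Take $\delta\le1$ from the relevant lower bound, and choose an integer $A\ge C/\delta$. The targets
$$r=\big\lfloor\sqrt{(\log m)/A}\big\rfloor,\qquad\alpha=A/\lfloor\log m\rfloor,\qquad\varepsilon=2^{-A}$$
are regular and lie in the required ranges for large $m$. Each has $\delta T\ge Cm$, so none can be attained in this time.

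**(b)** With unit costs, the greedy algorithm attains $1-e^{-\gamma}=\Theta(1/m)$ (Das and Kempe, 2018; Bhargav et al., 2024). Theorem 7(b) with $\alpha=\lceil1/\delta\rceil/m$ gives the converse.

**(c)** Answer every request with the algorithm of Theorem 8(b). The whole procedure then runs in time $2^{O(m)}L^{O(1)}$, and part (a) applies. ∎
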